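\documentclass[10pt, conference, letterpaper, onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\begin{document}
\title{Limits of Statistical Age-of-Information Bounds \\ for Markov Channels with an Outage State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noroozi and Fidler bound the age of information that periodic updates attain with probability $1-\varepsilon$ on a Markov on-off channel. We determine how far a better analysis or a better sender can lower this bound as $L=\ln(1/\varepsilon)\to\infty$. We consider one source with a fixed message length and a fixed finite Markov channel with one outage state. Time is measured in mean outage durations, and a parameter $a>0$ describes how quickly outages recur. For the on-off channel, their optimized bound is $L+2\sqrt{2aL}+O(\ln L)$, and no causal non-preemptive sender improves on it by more than $O(\ln L)$. For causal senders that may discard the message in service and start a new one, we find the optimum up to $O(\ln L)$. It is $L+2\sqrt{aL}$ plus a positive term of each of the orders $L^{1/4},L^{1/8},\dots$, and we determine all coefficients. A term of order $L^{1/4}$ remains if interrupted messages can be resumed. It disappears if the future of the channel is known.
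\end{abstract}

\section{Introduction}
A controller that acts on remote sensor readings needs them to be recent with high probability. The age of information $\Delta(t)$ is the time since the generation of the newest reading that has been delivered by time $t$~\cite{kaul,survey}. A statistical age bound is a number $\Delta_\varepsilon$ such that $\mathsf{P}[\Delta(t)>\Delta_\varepsilon]\le\varepsilon$ for all $t$. On a wireless link, such a bound has to allow for outages of the channel.

The network calculus supplies bounds of this kind for first-come first-served (fcfs) queues. Champati et al.~\cite{maxplus} treat independent service times. Noroozi and Fidler~\cite{nf} describe the channel by a service process that evolves regardless of what is sent. They obtain a bound for periodic updates on a Markov on-off channel and optimize the update interval numerically. Martingale methods sharpen this analysis in~\cite{parallel}. These upper bounds do not say what the best sender could achieve on the same channel.

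Optimal senders have mostly been studied for service times that are drawn anew for each message, both without preemption~\cite{sun} and with it~\cite{minpeak}. Preemption rules with several age thresholds are analyzed in~\cite{multi}. For scheduling over erasure channels, the optimal exponential decay rate of the age is found in~\cite{maxage}.

Two further papers are closest to our question. Li, \.{I}nce, and Uysal~\cite{li} minimize quantiles of the age over preemptive policies by means of optimality equations and policy iteration. In their model a restart draws an independent service time, whereas in~\cite{nf} no action of the sender ends an outage. Feng and Yang~\cite{feng} minimize the mean age on an erasure channel by deciding whether to drop a partly transmitted update. We use the same type of decision. We know of no earlier work that determines the optimal age tail of a Markov fluid channel beyond its exponential decay rate.

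We determine this tail up to a polynomial factor, for a single source with a fixed message length. The channel is a finite Markov chain with one outage state of mean duration $1/\lambda$ and a parameter $a>0$ defined in~\eqref{eq:a}. For the on-off channel, $a$ is the mean number of outages that interrupt a message. Let $L=\ln(1/\varepsilon)\to\infty$. The best bound that a causal non-preemptive sender can meet is
\begin{equation}
\lambda\Delta_\varepsilon=L+2\sqrt{2aL}+O(\ln L),
\label{eq:np}
\end{equation}
and for the on-off channel the formula of~\cite{nf} attains it. For causal senders that may discard the message in service, our main result is that the best bound is
\begin{equation}
\lambda\Delta_\varepsilon=L+a\sum_{j=1}^{\lceil\log_2\ln L\rceil}\gamma_j\,(L/a)^{2^{-j}}+O(\ln L).
\label{eq:main}
\end{equation}
The coefficients $\gamma_j\in[1,2]$ do not depend on the channel. They follow from an explicit recursion and begin with $\gamma_1=2$, $\gamma_2=(8\sqrt2-8)^{1/2}\approx1.82$, and $\gamma_3\approx1.39$. We also show that resuming interrupted messages cannot remove the term of order $L^{1/4}$, while knowledge of the future removes all terms with $j\ge2$.

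The series has the following origin. During a long period of poor service, a non-preemptive sender has to finish a stale message before it can send a fresh one. It needs service for two messages, which explains the factor two under the root in~\eqref{eq:np}. Discarding saves the first message. For an age limit $d$, this saving is secured only if the sender watches the channel for a time of order $\sqrt d$ before it commits to a message. The service that is wasted during this time costs a term of order $d^{1/4}$, and the same problem recurs on the shorter time scale.

Sec.~\ref{sec:model} defines the model and derives the estimates that we use throughout. Sec.~\ref{sec:np} proves~\eqref{eq:np} and Sec.~\ref{sec:pre} proves~\eqref{eq:main}. Resumption and foresight are the subject of Sec.~\ref{sec:ext}, and Sec.~\ref{sec:concl} concludes.

\section{Channel and Policy Model}
\label{sec:model}

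\subsection{Markov Channel}
\label{sec:channel}
The channel state $Z(t)$, $t\ge0$, is an irreducible continuous-time Markov chain on $\{0,\dots,M\}$ with transition rates $q_{ik}$ and any initial distribution. State $0$ is the outage state, with transmission rate $c_0=0$. All other states have rates $c_i\in[c_{\min},c_{\max}]$, where $c_{\min}>0$. The service process is $S(s,t)=\int_s^t c_{Z(x)}\,dx$, and messages have length $l$. We define $\lambda=\sum_{i\ge1}q_{0i}$ and
\begin{equation}
a=l\sum_{i=1}^M\frac{q_{0i}}{\lambda}\,\frac{q_{i0}}{c_i}.
\label{eq:a}
\end{equation}
We assume $a>0$, i.e., some state that can follow an outage can lead directly to the next one. This holds for every reversible chain. The on-off channel of~\cite{nf} has $M=1$, $c_1=c$, $q_{10}=\mu$, and $a=\mu l/c$.

In all derivations we choose units such that $\lambda=1$ and $l=1$. The letter $C$ denotes positive constants that depend only on the channel and on $l$ and that may change from line to line. The age limit $d$ is taken sufficiently large.

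\subsection{Update Policies}
A policy generates messages at times of its choice and divides the service among the messages generated so far. A message is delivered once it has received one unit of service. The age $\Delta(t)$ is $t$ minus the largest time stamp delivered by $t$, where a virtual message with time stamp $0$ is delivered at time $0$.

A policy is \emph{causal} if it is adapted to a right-continuous filtration $(\mathcal F_t)$ with respect to which $Z$ is Markov. This permits randomization, instantaneous feedback, and knowledge of the past and present channel states.

A \emph{restart policy} serves one message at a time and discards an unfinished message when it starts the next one. Its start times $s_1<s_2<\cdots$ do not accumulate. The age cannot increase if message $n$ is given time stamp $s_n$ and all service until its delivery or until $s_{n+1}$. We therefore assume both. The service that a message still lacks is called its \emph{residual}. A restart policy is \emph{non-preemptive} if it finishes every message that it starts. The fcfs system of~\cite{nf} is causal and non-preemptive.

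The \emph{optimal bound} of a class of policies is the infimum of all $d$ such that some policy in the class has $\mathsf P[\Delta(t)>d]\le\varepsilon$ for all $t$. Our lower bounds hold even if this is required only on average over time. Indeed, suppose that for every $t_0\ge0$
\begin{equation}
\mathsf P\bigl[\Delta>d\text{ throughout some unit interval in }[t_0,t_0+3d]\bigr]\ge\pi.
\label{eq:window}
\end{equation}
Then the lower limit of the time average of $\mathsf P[\Delta(t)>d]$ is at least $\pi/(3d)$.

All our estimates of the violation probability have the form $\exp(-d+\Gamma(d)+O(\ln d))$, where $\Gamma(d)=O(\sqrt d)$ and $\Gamma(d+O(\sqrt d))=\Gamma(d)+O(\ln d)$. The violation probability is non-increasing in $d$. By insertion of $d=L+\Gamma(L)\pm C\ln L$, an upper or lower estimate of this form gives the corresponding estimate $L+\Gamma(L)+O(\ln L)$ of the optimal bound.

\subsection{Service Estimates}
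We write $[x]_+=\max\{0,x\}$, fix the latency $t_*=3+2/c_{\min}$, and define
\begin{equation*}
p(y,T)=\exp\bigl(-T+2\sqrt{ayT}\bigr).
\end{equation*}
For $y,T>0$, let $H(\xi,y,T)$ be the event that
\begin{equation*}
S(\xi,\xi+T)<y\qquad\text{and}\qquad S(\xi,\xi+t)\ge\frac yT\,(t-t_*)\quad\text{for all }t\in[0,T+t_*].
\end{equation*}
On this event the service is poor but stays above a latency-rate curve. We show that for every finite stopping time $\xi$ and all $\mathcal F_\xi$-measurable $y\in[0,2]$ and $T\ge0$,
\begin{align}
\mathsf P[S(\xi,\xi+T)\le y\mid\mathcal F_\xi]&\le C\,p(y,T),\label{eq:up}\\
\mathsf P[H(\xi,y,T)\mid\mathcal F_\xi]&\ge\Bigl(\frac y{4+T}\Bigr)^{C}p(y,T)\qquad\text{if }y,T>0.\label{eq:low}
\end{align}

By the strong Markov property we may take $\xi=0$ and a fixed initial state. The \emph{position} of an outage is the amount of service that precedes it. The durations of the outages are independent exponential variables with mean one, and they are independent of the positions.

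From a state $i\ge1$, the position of the next outage has a smooth phase-type density $f_i$. State $0$ can be reached in at most $M$ transitions, so that $v^M/C\le f_i(v)\le C$ for $v\in[0,2]$. The distances between successive outages are independent with density $f=\sum_{i\ge1}q_{0i}f_i$, and $f(0)=a$. Since $f$ is smooth and positive on $[0,2]$, it satisfies $ae^{-Cv}\le f(v)\le ae^{Cv}$ there. Also, from any state the distance to the next outage exceeds $2$ with probability at least $1/C$.

We multiply these densities and use that the distances add up to at most $2$. The density of finding exactly $n\ge1$ outages in $(0,y]$, at positions $v_1<\dots<v_n$, then lies between
\begin{equation}
v_1^M a^n/C\qquad\text{and}\qquad Ca^n,
\label{eq:density}
\end{equation}
uniformly in $n$. A Poisson process with rate $a$ has density $a^ne^{-ay}$. If $Z(0)=0$, there is one additional outage at position $0$.

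For~\eqref{eq:up}, note that $S(0,T)\le y$ requires the outages with positions in $[0,y]$ to last at least $T'=[T-2/c_{\min}]_+$ in total. By~\eqref{eq:density}, this has probability at most $C\,\mathsf P[N_1\le N_2]$, where $N_1$ and $N_2$ are independent Poisson variables with means $T'$ and $ay$. If $T'\ge ay$, Chernoff's bound gives
\begin{equation*}
\mathsf P[N_1\le N_2]\le\exp\bigl(-(\sqrt{T'}-\sqrt{ay})^2\bigr)\le p(y,T').
\end{equation*}
Otherwise $p(y,T')\ge1$. Since $p(y,T')\le Cp(y,T)$, we have~\eqref{eq:up}.

For~\eqref{eq:low}, let $z=\sqrt{ayT}$, $k=\lfloor z\rfloor$, and $n=k+1$. Let $J(v)$ be the total duration of the outages with positions in $(0,v]$. We require that
\begin{enumerate}
\item the outage at position $0$, if there is one, lasts at most $1$;
\item there are exactly $n$ outages in $(0,y]$, and $T<J(y)\le T+1$;
\item $J(v)\le(T+2)v/y$ for all $v\le y$, and $v_1\ge y/(2n(T+2))$.
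\end{enumerate}
Then $S(0,T)<y$ almost surely. Further, $S(0,t)=v\le y$ implies $t\le1+J(v)+2/c_{\min}\le Tv/y+t_*$. Hence $H(0,y,T)$ occurs.

Tak\'acs' ballot theorem~\cite{takacs} states that a non-decreasing step process with $J(0)=0$ and exchangeable increments satisfies $J(v)\le mv$ for all $v\le y$ with conditional probability $[1-J(y)/(my)]_+$, given $J(y)$. For uniformly distributed positions, and given 2), the first part of 3) thus has probability at least $1/(T+2)$. The second part fails with probability at most $1/(2(T+2))$. With~\eqref{eq:density} and the Erlang density of $J(y)$ we obtain
\begin{equation*}
\mathsf P[H(0,y,T)]\ge\frac1{C(T+2)}\Bigl(\frac y{2n(T+2)}\Bigr)^{M}\frac{(ay)^n}{n!}\,\frac{T^k}{k!}\,e^{-T}.
\end{equation*}
Here $(ay)^nT^k/(n!\,k!)=(ay/n)(z^k/k!)^2$, and Stirling's formula gives $z^k/k!\ge e^{z-2}/\sqrt n$. Since $n\le C(4+T)$ and $y/(4+T)\le1/2$, this proves~\eqref{eq:low}.

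Finally, we need a form of~\eqref{eq:low} in which the policy may interrupt the event $H$. Let $\zeta\le\xi$ be finite stopping times, and let $y\in(0,2]$ and $T>0$ be $\mathcal F_\zeta$-measurable. Assume that $\xi$ is no later than the first time at which $S(\zeta,\cdot)$ reaches $y$. Write $t=\xi-\zeta$ and $v=S(\zeta,\xi)$, and define
\begin{equation*}
F=\{t\le Tv/y+t_*\}\cap\{v<y\text{ or }t>T\}\in\mathcal F_\xi.
\end{equation*}
The event $H(\zeta,y,T)$ implies both $F$ and $S(\xi,\xi+[T-t]_+)\le y-v$. We apply~\eqref{eq:up} at $\xi$ and~\eqref{eq:low} at $\zeta$ to find
\begin{equation}
\mathsf E\bigl[1_F\,p(y-v,[T-t]_+)\bigm|\mathcal F_\zeta\bigr]\ge\Bigl(\frac y{4+T}\Bigr)^Cp(y,T).
\label{eq:stop}
\end{equation}

\section{Non-preemptive Updates}
\label{sec:np}

\subsection{Two-Message Bound}
Consider a causal non-preemptive policy and fix $t_0$. If no message starts in $[t_0,t_0+d+1]$, the age exceeds $d$ on $(t_0+d,t_0+d+1)$. Otherwise let $\xi$ be the first such start. If $S(\xi,\xi+d+1)<2$, no later message is delivered by $\xi+d+1$, so that the age exceeds $d$ on $(\xi+d,\xi+d+1)$. By~\eqref{eq:low}, condition~\eqref{eq:window} holds with $\pi=d^{-C}p(2,d)$.

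Conversely, let the sender start a message at time $0$ and at each delivery. If $S(t-d,t)>2$, some message is both started and delivered in $[t-d,t]$. By~\eqref{eq:up}, this policy has $\mathsf P[\Delta(t)>d]\le Cp(2,d)$. The optimal bound is therefore~\eqref{eq:np}.

\subsection{Periodic Updates}
For the on-off channel and update interval $w$, the bound of~\cite[Sec.~III]{nf}, with its discretization step set to one, is
\begin{equation}
w+\frac{b+1}r,\qquad\text{where}\quad b=r-\frac1\theta\ln\bigl(\theta(\rho(\theta)-r)\varepsilon\bigr).
\label{eq:nf}
\end{equation}
Here $\theta>0$ and $1/w\le r<\rho(\theta)$, and $\eta=\theta\rho(\theta)$ is the smaller root of $(1-\eta)(\mu+\theta c-\eta)=\mu$. Equivalently, $\theta=\eta/c+a\eta/(1-\eta)$ with $\eta\in(0,1)$.

We choose $\eta=1-\sqrt{2a/L}$ and $r=1/w=(1-1/L)\rho(\theta)$. Then $\theta$ and $w$ both equal $\sqrt{aL/2}+O(1)$, and~\eqref{eq:nf} becomes
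\begin{equation*}
1+\frac{L+\ln(L/\eta)+2\theta}{\eta(1-1/L)}=L+2\sqrt{2aL}+\ln L+O(1).
\end{equation*}
We have proved the following.

\begin{theorem}
For a channel with one outage state and $a>0$ as in Sec.~\ref{sec:channel}, the optimal bound of causal non-preemptive policies satisfies~\eqref{eq:np} as $\varepsilon\to0$. For the on-off channel, the bound of~\cite{nf} attains~\eqref{eq:np} with an update interval $w=\sqrt{aL/2}/\lambda+O(1)$.
\end{theorem}

On the on-off channel, sharper analysis, feedback, channel state information, and replacement of waiting messages can thus gain at most $O(\ln L)$ together. A causal sender can gain more only by interrupting transmissions.

\section{Preemptive Updates}
\label{sec:pre}
We now consider all causal restart policies. We first construct a sequence of time scales, each with a curve that separates the messages worth finishing from those that should be discarded. The same curves yield both the lower and the upper bound.

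\subsection{Restart Curves}
Starting from $\psi_0(x)=0$, we define for $j\ge0$, $x\in[0,1]$, and $u\ge0$
\begin{equation}
\begin{aligned}
B_j(x)&=2\sqrt{(1-x)(1-\psi_j(x))},&\qquad W_j(u)&=\max_{x\in[0,1]}\bigl\{2\sqrt{ux}+B_j(x)\bigr\},\\
\kappa_{j+1}&=W_j(1)-2,&\varphi_{j+1}(u)&=(W_j(u)-2)/\kappa_{j+1},
\end{aligned}
\label{eq:rec}
\end{equation}
and we let $\psi_{j+1}$ be the inverse of $\varphi_{j+1}$ on $[0,1]$. In $W_j$, a message with residual $u$ occupies a fraction $x$ of the time scale, and $B_j$ accounts for the rest.

To see that the recursion is well defined, assume that $\psi_j$ is continuous, convex, and non-decreasing with $0\le\psi_j(x)\le x$. Then $B_j$ is concave and non-increasing, and $2(1-x)\le B_j(x)\le2\sqrt{1-x}$. The function $W_j$ is continuous and, as a partial maximum of a jointly concave function, concave. The bounds on $B_j$ give, for $u\in[0,1]$,
\begin{equation}
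2+u/2\le W_j(u)\le2\sqrt{1+u}\le2+u,\qquad\text{so that}\quad1/2\le\kappa_{j+1}<1.
\label{eq:W}
\end{equation}
If $x$ is a maximizer for $u=1$, then $2\sqrt x\ge\kappa_{j+1}$ and $W_j(u)-W_j(1)\ge2(\sqrt u-1)\sqrt x$. The right derivative of $W_j$ at $1$ is therefore at least $\kappa_{j+1}/2$. It follows that $\varphi_{j+1}$ is a concave bijection of $[0,1]$ \emph{with slope at least $1/2$}, and $\varphi_{j+1}(u)\ge u$. Its inverse again has the assumed properties.

We record two further facts. Since $B_j$ is concave and non-increasing with values in $[0,2]$, it is \emph{$8$-Lipschitz on $[0,3/4]$}. For $u\in(0,1]$, \emph{every maximizer in~\eqref{eq:rec} lies in $(0,2/3]$}. It is positive because $W_j(u)>2$. Beyond $x=2/3$, the slope of $2\sqrt{ux}$ is at most $\sqrt{3/2}$ and that of $B_j$ is at most $\frac32(B_j(2/3)-2)\le\sqrt3-3$, so their sum is negative.

The time scales are
\begin{equation*}
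\tau_0=d,\qquad\tau_{j+1}=\kappa_{j+1}\sqrt{a\tau_j}.
\end{equation*}
They are chosen such that
\begin{equation}
\sqrt{a\tau_j}\,W_j(u)=2\sqrt{a\tau_j}+\tau_{j+1}\varphi_{j+1}(u).
\label{eq:key}
\end{equation}
Let $K$ be the first index with $\tau_K\le\tau_*$. By~\eqref{eq:W}, we can fix the constant $\tau_*$, depending only on $a$ and $t_*$, so large that
\begin{equation}
t_*+2\le\tau_{j+1}\le\min\{\tau_j^{2/3},\tau_j/24\}\qquad\text{for }j<K.
\label{eq:scales}
\end{equation}
Then $K=O(\ln\ln d)$ and $\prod_{j<K}\tau_j\le d^3$. We abbreviate
\begin{equation*}
R_j=\exp\bigl(-\tau_j+\tau_{j+1}+2\sqrt{a\tau_j}\bigr),\qquad G_j=\sum_{i=j}^{K-1}2\sqrt{a\tau_i}.
\end{equation*}
The constants $C$ below do not depend on $j$.

\subsection{Lower Bound}
Fix a causal restart policy and a time $t_0$. For $1\le j\le K$, we call a time $\zeta$ \emph{$j$-critical} if, with $g'=\zeta-\tau_j+t_*$,
\begin{itemize}
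\item all messages delivered by $\zeta$ have time stamps at most $g'$, and
\item the message in service, if there is one, has time stamp at most $g'+\tau_j\varphi_j(u)$, where $u$ is its residual.
\end{itemize}
A message that starts at $\zeta$ counts as in service. We call $\zeta$ \emph{$0$-critical} if the age exceeds $d$ on $(\zeta,\zeta+1)$. For $j\ge1$ and a stopping time $\zeta$, the event that $\zeta$ is $j$-critical belongs to $\mathcal F_\zeta$. We bound the probability that the system passes through critical times of all levels $K,K-1,\dots,0$.

\emph{Reaching a critical time.} Let $\xi$ be a stopping time and let $g\le\xi$ be $\mathcal F_\xi$-measurable with $x=(\xi-g)/\tau_j\le3/4$. Assume that every message that is started before $\xi$ and not discarded by $\xi$ has time stamp at most $g$. We show that
\begin{equation}
\mathsf P[g+\tau_j\text{ is $j$-critical}\mid\mathcal F_\xi]\ge\tau_j^{-C}\exp\bigl(-(1-x)\tau_j+\sqrt{a\tau_j}\,B_j(x)\bigr).
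\label{eq:reach}
\end{equation}
Put $y=1-\psi_j(x)\in[1/4,1]$ and $T=(1-x)\tau_j$, so that the exponential equals $p(y,T)$. For $j=0$, the event $H(\xi,1,T+1)$ makes $g+d$ critical, and~\eqref{eq:low} gives~\eqref{eq:reach}.

For $j\ge1$, consider the event $H(\xi,y,T)$. No message that starts at or after $\xi$ is delivered by $\xi+T=g+\tau_j$. Suppose that such a message is in service at $\xi+T$. Let $\xi+t$ be its start and $v=S(\xi,\xi+t)$. Then $t\le Tv/y+t_*$, and its residual is $u>1-y+v=\psi_j(x)+v$. Concavity of $\varphi_j$ gives $\varphi_j(u)\ge x+(1-x)v/y$. Its time stamp is therefore
\begin{equation*}
g+x\tau_j+t\le g+t_*+\tau_j\varphi_j(u).
\end{equation*}
Thus $g+\tau_j$ is $j$-critical, and~\eqref{eq:low} again gives~\eqref{eq:reach}.

\emph{From level $j+1$ to level $j$.} Let $j<K$, write $\tau=\tau_j$ and $\tau'=\tau_{j+1}$, and suppose that the stopping time $\zeta$ is $(j+1)$-critical. We construct a stopping time in $[\zeta,\zeta+\tau]$ that is $j$-critical with conditional probability at least $\tau^{-C}R_j$.

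Let $u$ be the residual of the message in service at $\zeta$, with $u=0$ if there is none. Put $g'=\zeta-\tau'+t_*$ and $\sigma=\tau'\varphi_{j+1}(u)$. If $u\le1/\tau$, let $\xi=\zeta$. Otherwise let $\xi$ be the time at which this message is delivered or discarded. We set
\begin{equation*}
(I,g)=\begin{cases}(0,\;g')&\text{if the message is discarded at }\xi,\\(1,\;\min\{g'+\sigma,\zeta\})&\text{otherwise.}\end{cases}
\end{equation*}
Every message that is started before $\xi$ and not discarded by $\xi$ has time stamp at most $g$. With $t=\xi-\zeta$ we have $\xi-g=t+h$, where $0\le h\le\tau'$ and $h\ge\tau'-t_*-I\sigma$.

If $t\le2\tau/3+t_*$, then $(t+h)/\tau\le3/4$ by~\eqref{eq:scales}, so that~\eqref{eq:reach} applies. Replacing $B_j((t+h)/\tau)$ by $B_j(t/\tau)$ changes the exponent by at most $8\sqrt{a\tau}\,\tau'/\tau\le8a$. Hence,
\begin{equation}
\mathsf P[g+\tau\text{ is $j$-critical}\mid\mathcal F_\xi]\ge\tau^{-C}R_j\,e^{t+D},\qquad D=\sqrt{a\tau}\,\bigl(B_j(t/\tau)-2\bigr)-I\sigma.
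\label{eq:D}
\end{equation}
We use $g+\tau$ as the next stopping time, and we count $t>2\tau/3+t_*$ as a failure. If $u\le1/\tau$, then $t=0$ and $\sigma\le\sqrt{a\tau}\,u\le C$ by~\eqref{eq:W} and~\eqref{eq:key}. In this case~\eqref{eq:D} is already the desired bound.

Now let $u>1/\tau$. Choose a maximizer $x^*\in(0,2/3]$ for $W_j(u)$ and put $T=x^*\tau$. We use~\eqref{eq:stop} with $y=u$ and $v=S(\zeta,\xi)$. On the event $F$ we have $t\le2\tau/3+t_*$. We claim that, whatever the policy does, on $F$
\begin{equation}
D\ge2\sqrt{a(u-v)[T-t]_+}-2\sqrt{auT}-C.
\label{eq:both}
\end{equation}
If the message is delivered, then $v=u$ and $T<t\le T+t_*$. By~\eqref{eq:key},
\begin{equation*}
D\ge\sqrt{a\tau}\,\bigl(B_j(x^*)-W_j(u)\bigr)-C=-2\sqrt{auT}-C.
\end{equation*}
If it is discarded, let $\beta=[t-t_*]_+/T$, so that $\beta\le v/u\le1$. Concavity of $B_j$ and $W_j(u)\ge2$ give
\begin{equation*}
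B_j(\beta x^*)-2\ge\beta\bigl(B_j(x^*)-2\bigr)\ge-2\beta\sqrt{ux^*},
\end{equation*}
and hence $D\ge-2\beta\sqrt{auT}-C$. Since $u-v\le(1-\beta)u$ and $[T-t]_+\le(1-\beta)T$, the first term on the right of~\eqref{eq:both} is at most $2(1-\beta)\sqrt{auT}$. This proves~\eqref{eq:both} in both cases.

Because $t\ge T-[T-t]_+$, it follows from~\eqref{eq:both} that on $F$
\begin{equation*}
e^{t+D}\ge\frac{p(u-v,[T-t]_+)}{C\,p(u,T)}.
\end{equation*}
We insert this into~\eqref{eq:D}, take the expectation given $\mathcal F_\zeta$, and apply~\eqref{eq:stop}. As $u>1/\tau$ and $T\le\tau$, the result is at least $\tau^{-C}R_j$, as required.

\emph{All levels.} By~\eqref{eq:reach} with $j=K$ and $\xi=g=t_0$, the time $t_0+\tau_K$ is $K$-critical with probability at least $1/C$. After $K$ further steps we reach a $0$-critical time no later than $t_0+\sum_{j\le K}\tau_j\le t_0+2d$. Thus every causal restart policy satisfies~\eqref{eq:window} with
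\begin{equation}
\pi=\frac1C\prod_{j<K}\tau_j^{-C}R_j\ge d^{-C}e^{-d+G_0}.
\label{eq:converse}
\end{equation}

\subsection{Upper Bound}
The following policy matches~\eqref{eq:converse}. It starts a message at time $0$ and at each delivery. The \emph{offset} $\sigma$ of a message is the age $\Delta$ at its start. Whenever $\Delta(t)=\tau_j$ for some $1\le j\le K$, the sender performs a \emph{check of level $j$}. It discards the message in service and starts a new one if and only if
\begin{equation}
\sigma<\tau_j\varphi_j(u),
\label{eq:rule}
\end{equation}
where $u$ is the residual. A delivery at the same instant is processed first.

The \emph{margin} of the check is $\delta=[\sigma-\tau_j\varphi_j(u)]_+$. A restart produces a message with $\sigma=\tau_j$ and $u=1$. Hence $\delta=\sigma-\tau_j\varphi_j(u)$ always holds for the message that is in service after the check. For the analysis, we also count the times with $\Delta(t)=d$ as checks of level $0$, with no action and $\delta=0$. We give each check the weight $e^{-\delta}$ and define
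\begin{equation*}
\Lambda_j=\sup_{b\in\mathbb R}\ \mathsf E\bigl[\text{total weight of the checks of level $j$ in }[b,b+1)\bigr].
\end{equation*}
Deliveries are at least $1/c_{\max}$ apart, and the $\tau_j$ differ by more than one. A unit interval therefore contains at most $C$ checks and starts, and $\Lambda_K\le C$. We fix $j<K$, write $\tau=\tau_j$ and $\tau'=\tau_{j+1}$, and bound $\Lambda_j$ in terms of $\Lambda_{j+1}$.

\emph{After a delivery.} Suppose that a delivery leaves the age at $X=x\tau\in(\tau',\tau]$. The next message has offset $X$. Let $Y$ be the service during the next $T=\tau-X$ time units. A check of level $j$ precedes the next delivery only if $Y<1$. Put $y=1-\psi_j(x)$. For $j\ge1$, the slope of $\varphi_j$ is at least $1/2$, so that the margin of this check is
\begin{equation*}
\tau[x-\varphi_j(1-Y)]_+\ge\tau[Y-y]_+/2.
\end{equation*}
For $j=0$ we have $y=1$, and the same lower bound on the margin is trivial. By~\eqref{eq:up} and $\sqrt{(y+k/\tau)T}\le\sqrt{yT}+\sqrt k$, the conditional expectation of the weight is at most
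\begin{equation}
C\sum_{k\ge0}e^{-(k-1)/2}\,p(\min\{1,y+k/\tau\},T)\le C\,p(y,T)=C\exp\bigl(-\tau+X+\sqrt{a\tau}\,B_j(X/\tau)\bigr).
\label{eq:after}
\end{equation}

\emph{Before a delivery.} Suppose that at some stopping time a message has been in service for a time $\alpha$ and has residual $u$. Consider the event that it is delivered with an age $X\in(\tau',\tau]$ and that a check of level $j$ precedes the following delivery. Its remaining transmission time lies in $[k,k+1)$ with probability at most $Cp(u,k)$, and then $k\le X\le\alpha+k+1$. We combine this with~\eqref{eq:after} and use that $B_j$ is non-increasing. By~\eqref{eq:rec} and~\eqref{eq:key}, the conditional expectation of the weight of that check is at most
\begin{equation}
C\sum_{0\le k\le\tau}\exp\Bigl(-\tau+\alpha+\sqrt{a\tau}\,\bigl(2\sqrt{uk/\tau}+B_j(k/\tau)\bigr)\Bigr)\le C\tau R_j\exp\bigl(\alpha-\tau'+\tau'\varphi_{j+1}(u)\bigr).
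\label{eq:before}
\end{equation}

\emph{Counting the checks.} Consider a check of level $j$ in $[b,b+1)$, and let $m$ be the newest delivered message at that time. Its time stamp $g$ lies in $[b',b'+1)$, where $b'=b-\tau$. Let $X\le\tau$ be its age at delivery and $\sigma$ its offset. There are three cases.

1) $X\le\tau'$, which includes the virtual message. A check of level $j+1$ took place at $g+\tau'$. Let $\delta$ be its margin and $u$ the residual after it. No delivery occurred during the next $\tau-\tau'$ time units, which has conditional probability at most
\begin{equation*}
Cp(u,\tau-\tau')\le CR_j\,e^{-2(1-\sqrt u)\sqrt{a\tau}}\le CR_j\,e^{-\delta}.
\end{equation*}
The last step uses $\delta\le\tau'(1-\varphi_{j+1}(u))\le\sqrt{a\tau}\,(1-u)$. This case contributes at most $CR_j\Lambda_{j+1}$.

2) $X>\tau'$ and $\sigma\le\tau'$. A check of level $j+1$ took place at $g+\tau'-\sigma$, and $m$ was in service after it. With $\alpha=\tau'-\sigma$, the bound~\eqref{eq:before} equals $C\tau R_je^{-\delta}$, where $\delta$ is the margin of that check. Such checks lie in $[b',b+1)$, so this case contributes at most $C\tau^2R_j\Lambda_{j+1}$.

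3) $X>\tau'$ and $\sigma>\tau'$. If $m$ was started at a delivery, then $[g-\tau',g]$ lies within the transmission of its predecessor. Otherwise $m$ was started at a check of some level $i\le j$. Since $\tau_i-\tau_{i+1}>2\tau'$, the only possible start in $(g-2\tau',g)$ is then at the delivery of the message with time stamp $g-\tau_i$. In both situations, one of the intervals $[g-\tau',g]$ and $[g-2\tau',g-\tau']$ lies within a single transmission and carries at most one unit of service.

Consequently, one of two fixed intervals of length $\tau'-1$ that end no later than $b'$ carries at most one unit of service. This event belongs to $\mathcal F_{b'}$ and has probability at most $Cp(1,\tau')$. To each of the at most $C$ starts in $[b',b'+1)$ we apply~\eqref{eq:before} with $\alpha=0$ and $u=1$. This case contributes at most $C\tau R_j\,p(1,\tau')$.

Together, the three cases give
\begin{equation*}
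\Lambda_j\le C\tau_j^2R_j\bigl(\Lambda_{j+1}+p(1,\tau_{j+1})\bigr).
\end{equation*}
We have $p(1,\tau_{j+1})\le Ce^{-\tau_{j+1}+G_{j+1}}$. The numbers $U_j=1+\Lambda_je^{\tau_j-G_j}$ therefore satisfy $U_K\le C$ and $U_j\le C\tau_j^2U_{j+1}$. It follows that $\Lambda_0\le d^Ce^{-d+G_0}$.

\emph{The age at a fixed time.} Suppose that $\Delta(t)>d$. Let $g<t-d$ be the newest delivered time stamp and $X$ the age at its delivery.
\begin{itemize}
\item If $g\ge t-3d$ and $X\le d$, a check of level $0$ occurred in $[t-2d,t)$.
\item If $g\ge t-3d$ and $X>d$, then $S(g,g+d)\le1$.
\item If $g<t-3d$, at most one message starts in $(t-2d,t)$, so that one half of this interval carries at most one unit of service.
\end{itemize}
In the last two cases, one of $O(d)$ fixed intervals of length $d-1$ carries at most one unit of service. Hence, for all $t$,
\begin{equation}
\mathsf P[\Delta(t)>d]\le Cd\,\bigl(\Lambda_0+p(1,d)\bigr)\le d^Ce^{-d+G_0}.
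\label{eq:achieve}
\end{equation}

\subsection{Optimal Age Bound}
The estimates~\eqref{eq:converse} and~\eqref{eq:achieve} agree up to a polynomial factor. To evaluate $G_0$, define
\begin{equation}
\gamma_1=2,\qquad\gamma_{j+1}=\sqrt{2\kappa_j\gamma_j}.
\label{eq:gamma}
\end{equation}
By induction, $2\sqrt{a\tau_{j-1}}=a\gamma_j(d/a)^{2^{-j}}$, and~\eqref{eq:W} gives $\gamma_j\in[1,2]$. These terms are bounded by a constant if $j>K$ or $j>\log_2\ln d$. Therefore,
\begin{equation*}
G_0=a\sum_{j=1}^{\lceil\log_2\ln d\rceil}\gamma_j\,(d/a)^{2^{-j}}+O(\ln\ln d).
\end{equation*}
Changing $d$ by $O(\sqrt d)$ changes each term by $O(1)$, so the conversion of Sec.~\ref{sec:model} applies. This proves our main result.

\begin{theorem}
\label{th:main}
For a channel with one outage state and $a>0$ as in Sec.~\ref{sec:channel}, the optimal bound of causal restart policies satisfies~\eqref{eq:main} as $\varepsilon\to0$, with the coefficients given by~\eqref{eq:rec} and~\eqref{eq:gamma}. The rule~\eqref{eq:rule} attains~\eqref{eq:main}.
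\end{theorem}

The recursion begins with $W_0(u)=2\sqrt{1+u}$ and $\kappa_1=2\sqrt2-2$. Next, $B_1(x)=2(1-x)\sqrt{1+(3-2\sqrt2)x}$, which gives $\kappa_2\approx0.533$ and the values of $\gamma_j$ quoted in the introduction. At a given age limit $d$, the rule~\eqref{eq:rule} reduces the violation probability of the best causal non-preemptive policy by a factor $\exp\bigl((2\sqrt2-2+o(1))\sqrt{a\lambda d}\bigr)$.

\section{Resumption and Foresight}
\label{sec:ext}
Theorem~\ref{th:main} assumes that interrupted messages are lost and that the sender is causal. We show that causality is the reason for the term of order $L^{1/4}$.

\subsection{Resumed Transmissions}
Consider any causal policy. It may store partly transmitted messages and share the service among them. Fix $t_0$, and let $\tau=\sqrt{ad}/10$ and $\zeta=t_0+\tau$. By~\eqref{eq:low}, $S(t_0,\zeta)<1/2$ with probability at least $d^{-C}p(1/2,\tau)$. We condition on this event and call the messages generated in $(t_0,\zeta]$ \emph{old}.

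Let $\xi$ be the first time at which either $S(\zeta,\xi)=3/4$ or the old messages have together received $1/4$ since $\zeta$. Write $t=\xi-\zeta$ and $v=S(\zeta,\xi)$, and assume $t\le4d/5$.
\begin{itemize}
\item If $v=3/4$ and $S(\xi,t_0+d+1)<1-v$, no message generated after $t_0$ is delivered by $t_0+d+1$.
\item If $v<3/4$, the messages generated after $\zeta$ have received at most $v-1/4$ by $\xi$. If also $S(\xi,\zeta+d+1)<5/4-v$, none of them is delivered by $\zeta+d+1$.
\end{itemize}
Each of these events makes the age exceed $d$ on a unit interval. By~\eqref{eq:low}, the applicable event has probability at least $d^{-C}e^\tau p(1-v,d-t)$ given $\mathcal F_\xi$. In the first case this holds because $\sqrt{d-t}-\sqrt{d-t-\tau}\le C$. In the second case it holds because
\begin{equation*}
2\bigl(\sqrt{5/4-v}-\sqrt{1-v}\bigr)\sqrt{a(d-t)}\ge(\sqrt5-2)\sqrt{ad/5}\ge\tau.
\end{equation*}
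We apply~\eqref{eq:stop} with $y=1$ and $T=d$, where $F$ implies $t\le3d/4+t_*\le4d/5$. It follows that~\eqref{eq:window} holds with
\begin{equation}
\pi=d^{-C}p(1/2,\tau)\,e^\tau p(1,d)=d^{-C}p(1,d)\exp\bigl(a^{3/4}d^{1/4}/\sqrt5\bigr).
\label{eq:resume}
\end{equation}

\subsection{Known Channel}
For any policy, causal or not, and any $t>d$, the event $S(t-d,t)<1$ implies $\Delta(t)>d$. By~\eqref{eq:low}, the violation probability is at least $d^{-C}p(1,d)$. A sender that knows the future attains this order without preemption, as follows.

Let $s_0=0$, and let $e$ be the delivery time of message $n-1$. If $S(e,e+d)\ge2$, set $s_n=e$. Otherwise let $s_n$ be the latest $s\in[e,s_{n-1}+d]$ with $S(s,s_{n-1}+d)\ge1$, or $s_n=e$ if there is none. We call $n\ge1$ \emph{bad} if $S(s_n,s_n+d)<2$. If $n$ is not bad, message $n+1$ is delivered by $s_n+d$. If $n$ is bad, message $n+1$ starts at the delivery of message $n$.

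Suppose that $\Delta(t)>d$, and let $n$ be the newest delivered message. If $n=0$, then $s_1=0$ and $S(t-d,t)<1$. Otherwise $n$ is bad and $S(s_n,t)<2$, so that either $S(t-2d,t)\le2$ or $s_n\in[t-2d,t-d]$. The events $S(t-d,t)<1$ and $S(t-2d,t)\le2$ each have probability at most $Cp(1,d)$. It remains to consider a bad $n$ with $s_n\in[t-2d,t-d]$.

A bad start arises only from the second branch of the rule. Let $h=s_n-s_{n-1}$. If $h\ge d$, then $s_n=e$ and $S(s_n-d,s_n)\le1$. If $h<d$, then
\begin{equation*}
S(s_n-h,s_n)\le2,\qquad S(s_n,s_n+d-h)\le1,\qquad S(s_n+d-h,s_n+d)\le2.
\end{equation*}
The first inequality holds since a delayed start has $S(e,s_n)+1\le S(e,e+d)<2$. We shrink the intervals to integer endpoints. This leaves polynomially many choices and changes~\eqref{eq:up} by constant factors. For $h\ge d$, each choice has probability at most $Cp(1,d)$. For $h<d$, three applications of~\eqref{eq:up} give the bound
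\begin{equation*}
C\,p(2,h)^2\,p(1,d-h)\le C\,e^{-h+4\sqrt{2ah}}\,p(1,d)\le C\,p(1,d).
\end{equation*}
Hence $\mathsf P[\Delta(t)>d]\le d^Cp(1,d)$ for all $t$. With~\eqref{eq:resume} and Theorem~\ref{th:main} we obtain the following.

\begin{theorem}
Consider a channel with one outage state and $a>0$ as in Sec.~\ref{sec:channel}, and let $\varepsilon\to0$. The optimal bound of all policies, including non-causal ones, satisfies
\begin{equation*}
\lambda\Delta_\varepsilon=L+2\sqrt{aL}+O(\ln L).
\end{equation*}
The optimal bound of all causal policies, including those that resume messages, satisfies
\begin{equation*}
\frac1{\sqrt5}-o(1)\le\frac{\lambda\Delta_\varepsilon-L-2\sqrt{aL}}{a^{3/4}L^{1/4}}\le\gamma_2+o(1).
\end{equation*}
\end{theorem}

\section{Conclusions}
\label{sec:concl}
For one source on a Markov on-off channel, the optimized bound of Noroozi and Fidler is within $O(\ln\ln(1/\varepsilon))$ of the best that any causal non-preemptive sender can guarantee. Preemption reduces its second term by a factor $\sqrt2$, and no policy reduces that term further. For causal senders that discard interrupted messages, we determined every power term of the optimal bound, on all finite Markov channels with one outage state and $a>0$. The channel enters these terms only through $\lambda$ and $a$. The results are asymptotic. We have not evaluated the constants in the error terms, which can outweigh the later terms of the series at values such as $\varepsilon=10^{-6}$. The exact coefficient of $L^{1/4}$ for senders that resume messages remains open.

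\begin{thebibliography}{99}
\bibitem{kaul} S.~Kaul, M.~Gruteser, V.~Rai, and J.~Kenney, ``Minimizing age of information in vehicular networks,'' in \emph{Proc. of IEEE SECON}, 2011, pp. 350--358.
\bibitem{survey} R.~D. Yates, Y.~Sun, D.~R. Brown, S.~K. Kaul, E.~Modiano, and S.~Ulukus, ``Age of information: An introduction and survey,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, no.~5, pp. 1183--1210, 2021.
\bibitem{maxplus} J.~P. Champati, H.~Al-Zubaidy, and J.~Gross, ``Statistical guarantee optimization for AoI in single-hop and two-hop FCFS systems with periodic arrivals,'' \emph{IEEE Trans. Commun.}, vol.~69, no.~1, pp. 365--381, 2021.
\bibitem{nf} M.~Noroozi and M.~Fidler, ``A min-plus model of age-of-information with worst-case and statistical bounds,'' arXiv:2112.11934, 2021.
\bibitem{parallel} M.~Fidler, J.~Champati, J.~Widmer, and M.~Noroozi, ``Statistical age-of-information bounds for parallel systems: When do independent channels make a difference?'' arXiv:2303.14035, 2023.
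\bibitem{sun} Y.~Sun, E.~Uysal-Biyikoglu, R.~D. Yates, C.~E. Koksal, and N.~B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~11, pp. 7492--7508, 2017.
\bibitem{minpeak} J.~P. Champati, R.~R. Avula, T.~J. Oechtering, and J.~Gross, ``On the minimum achievable age of information for general service-time distributions,'' arXiv:2001.06831, 2020.
\bibitem{multi} S.~Liyanaarachchi, S.~Ulukus, and N.~Akar, ``Preemption revisited: Multi-threshold preemption policies for AoI minimization,'' arXiv:2605.16225, 2026.
\bibitem{maxage} A.~Srivastava, A.~Sinha, and K.~Jagannathan, ``On minimizing the maximum age-of-information for wireless erasure channels,'' arXiv:1904.00647, 2019.
\bibitem{li} A.~Li, Y.~\.{I}nce, and E.~Uysal, ``Optimal preemption: Guaranteeing information freshness in mean age and beyond,'' arXiv:2611.26378, 2026.
\bibitem{feng} S.~Feng and J.~Yang, ``Age-optimal transmission of rateless codes in an erasure channel,'' arXiv:1904.13048, 2019.
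\bibitem{takacs} L.~Tak\'acs, \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley, 1967.
\end{thebibliography}
\end{document}
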